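# Extrapolation beyond the sample from ranks alone: a sharp horizon for high-dimensional extremes with a common radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rank transformation needs no assumption on the marginal tails, but it gives the same value to all points beyond the sample maximum. We show that in high dimension $d$ it can nevertheless measure return periods much longer than the sample size $n$. The margins are arbitrary continuous distributions. Above the level $n/k$, the standardized vector is assumed to be a Pareto radius times a vector of bounded, independent or finitely dependent weights. The weights have unknown distribution functions with local power exponents between given constants $\nu_0<\nu$.

In this model, the return period of a new observation can be estimated consistently over $[n,t]$, for $t\ge 2n$ and $k\to\infty$, if and only if $t=o(n\min\{k,d^{1/\nu}\})$. For $t$ below a small multiple of $nk/\log^2k$, a rank-based estimator attains the minimax rate up to logarithmic factors. If moreover $d\ge k^{1+\nu}$, its relative error at confidence $1-1/k$ is of order $(\log k)^{3/2}/\sqrt k$. This order cannot be improved even if the margins are known to have exact Pareto tails with an unknown index.

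## 1. Learning beyond the range of the data

A system with $d$ components has been observed $n$ times, and a new observation breaks the record in most components. How rare is it? Extreme value analysis answers this question with two ingredients:

1. a model for each marginal tail;
2. regular variation of the vector after standardization of its margins.

Clémençon, Jalalzai, Lhaut, Sabourin and Segers [2] developed a finite-sample theory that uses only the second ingredient and replaces the margins by ranks. Prediction outside the range of the training data is one of their motivations. Their classification guarantee, however, is stated for a classifier applied to the exactly standardized vector. A new point can only be standardized empirically, and its coordinates are then capped at $n+1$, however extreme it is. We ask how far beyond the sample one can go without the first ingredient.

**The boundary of the sphere.** The bounds in [2] exclude angles with a coordinate below a threshold $\tau$. For our question, those angles are the informative ones. At radius $\rho\gg n$, an observation stays within the range of the sample only in components whose weight is of order $n/\rho$ or less. The number of such components is observable, and it decreases as $\rho$ grows. Earlier and milder events show how it decreases, because their weak components have the same weights at lower levels.

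**Earlier work.** Estimators of the probability of a remote failure set, as in [3, 4, 6], use marginal tail models to locate the set on the standard scale. See [8] for a recent survey of extrapolation in statistical learning. Concentration inequalities and expansions for rank-based estimators [1, 2, 7, 10] concern the dependence structure, and do not locate a point beyond the marginal records. Shrinking a joint tail set towards the data is classical [3, 12, 14], and Theorem 3.1 below is a finite-sample version of that device.

Our model is a random scale construction [9]. Reading a common factor from many coordinates is an idea from credit risk [17] and from parametric factor copulas [13]. Reading a latent scale from comparison frequencies goes back to Thurstone [15]. We know of no earlier determination of the range or accuracy of extrapolation when both the margins and the laws of the weights are unknown.

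**Main results.** We work under Assumption 2.1, which describes the model in the abstract. Write
$$N(\rho)=d\,(n/\rho)^\nu .$$
This is the worst-case order of the number of components that stay within the sample range at radius $\rho$. When the model is exact above $n/k$, we prove the following.

- Uniformly consistent estimation over $\rho\in[n,t]$ is possible if and only if $t/(nk)\to0$ and $N(t)\to\infty$ (Theorem 4.2). In fixed dimension it already fails on $[n,2n]$. In high dimension the range is multiplied by $k$.
- For $t$ below a small multiple of $nk/\log^2k$, the minimax relative error is $k^{-1/2}+N(t)^{-1/2}$ up to powers of $\log k$, as long as the upper bound is small (Theorems 3.2 and 4.1).
- If $d\ge k^{1+\nu}$, both the accuracy and the range in Theorem 3.2 are optimal up to constants at confidence $1-1/k$.

The upper bounds use ranks only. The lower bounds apply to all estimators based on the raw data.

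**Outline.** Section 2 sets out the notation and the model. Section 3 gives the estimators and their concentration bounds. Section 4 contains the lower bounds and the horizon, and Section 5 concludes. Proofs are in the appendices.

## 2. Upper tail dependence and return periods

### 2.1 Standardization and ranks

Let $X_1,\dots,X_n$ be independent copies of a random vector $X$ in $\mathbb R^d$ with continuous margins $F_1,\dots,F_d$. Observations are indexed by $e$ and components by $j$. As in [2], put
$$v_j(x)=\frac1{1-F_j(x_j)},\qquad \hat v_j(x)=\frac{n+1}{1+\#\{e: 1\le e\le n,\ X_{ej}>x_j\}},$$
and write $V=v(X)$, $V_e=v(X_e)$ and $\widehat V_e=\hat v(X_e)$. Fix an integer $k$ with $2\le k\le n$ and set $u=n/k$.

### 2.2 Return periods

For a vector $y$, let $S_i(y)$ be its $i$-th smallest coordinate. The event $\{S_i(V)>s\}$ says that all but at most $i-1$ components exceed their marginal return level of period $s$. The corresponding return period of a point $x$ is
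$$T_i(x)=1/\mathbb P[S_i(V)>S_i(v(x))].$$

Suppose that
$$V_j\vee u=(RW_j)\vee u,\qquad j=1,\dots,d, \tag{2.1}$$
where $R$ is unit-Pareto and independent of a vector $W\in[0,u]^d$ with $\mathbb EW_j=1$. Then $V$ is regularly varying, with angular measure $\Phi_p(\cdot)=\mathbb E[\|W\|_p\mathbf 1\{W/\|W\|_p\in\cdot\}]$. For $s\ge u$ we have $\mathbb P[S_i(V)>s]=\mathbb E S_i(W)/s$. Therefore
$$T_i(X)=R\,\frac{S_i(W)}{\mathbb E S_i(W)}\qquad\text{whenever } R\,S_i(W)>u. \tag{2.2}$$
If the order statistics of $W$ concentrate, these return periods all agree with $R$. Since $\mathbb P[R>\rho]=1/\rho$, we call the radius $\rho$ of an observation its return period.

### 2.3 A nonparametric model with a common radius

Fix $0<\nu_0<\nu$ and an integer $\kappa\ge1$. Put $B=1+1/\nu_0$.

**Assumption 2.1.** We have $u\ge B$ and $X=H(R,W,\xi)$ for a measurable map $H$. Here $R$, $W$ and an auxiliary random element $\xi$ are independent, $R$ is unit-Pareto, and the following hold.

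(i) The index set $\{1,\dots,d\}$ can be split into $\kappa$ classes such that the $W_j$ within each class are independent.

(ii) Each $W_j$ has mean one and takes values in an interval $(0,B_j]$. Its distribution function $G_j$ satisfies
$$(w'/w)^{\nu_0}\le G_j(w')/G_j(w)\le (w'/w)^{\nu},\qquad 0<w\le w'\le B_j .$$

(iii) For some $b\ge0$, every value of $R$ and all $j$,
$$\bigl|\log(V_j\vee u)-\log((RW_j)\vee u)\bigr|\le b .$$

Let $\mathcal P_b$ denote the class of such models. The margins, the functions $G_j$ and the partition in (i) are unknown. Nothing is assumed about the dependence below the level $u$. The case $b=0$ is (2.1). Condition (i) covers fields with a finite range of dependence. Condition (ii) holds, for suitable $\nu_0$ and $\nu$, if the density of $W_j$ lies between two constant multiples of a power of $w$.

The new observation is $X_0=H(\rho,W_0,\xi_0)$, where $(W_0,\xi_0)$ is an independent copy of $(W,\xi)$. The unknown $\rho=R_0$ is the quantity to be estimated. For $b=0$ we have $\|v(X_0)\|_1/d=\rho\{1+O_{\mathbb P}(d^{-1/2})\}+O(u)$, so $\rho$ is essentially the radial variable of [2].

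Condition (ii) implies $1<B_j\le B$. Hence the average $G=d^{-1}\sum_jG_j$ satisfies the inequalities in (ii) on $(0,1]$, and
$$(w/B)^\nu\le G_j(w)\le w^{\nu_0},\qquad 0<w\le1. \tag{2.3}$$

## 3. Concentration inequalities

### 3.1 A bound for arbitrary distributions

Put
$$K_i=\#\{e:1\le e\le n,\ S_i(\widehat V_e)>2u\},\qquad \widehat T_i(x)=\frac{k\,S_i(\hat v(x))}{2K_i}.$$
Departure from homogeneity is measured by the bias term
$$b_i=\sup_{s,s'\in[3u/2,\,n]}\left|\log\frac{s\,\mathbb P[S_i(V)>s]}{s'\,\mathbb P[S_i(V)>s']}\right|,$$
which is infinite if one of the probabilities vanishes.

**Theorem 3.1.** *Let $X$ have continuous margins, let $\delta\in(0,1)$ and put $\Lambda=\log(4dk/\delta)$. With probability at least $1-\delta$,*
$$\left|\log\frac{\widehat T_i(x)}{T_i(x)}\right|\le32\,\varepsilon_i(x)+b_i,\qquad \varepsilon_i(x)=\sqrt{\frac{\Lambda S_i(\hat v(x))}{n}}+\sqrt{\frac{\Lambda}{K_i}},$$
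*simultaneously for all $i$ and $x$ such that $S_i(\hat v(x))\ge2u$ and $\varepsilon_i(x)\le1/64$.*

The product of the two terms in $\varepsilon_i(x)$ is $\Lambda\{2\widehat T_i(x)/(nk)\}^{1/2}$. The bound can thus be useful for return periods of almost $nk$, and no further.

**Example 3.1 (Dirichlet angles).** The simulations in [2] use $X=R\Theta$, with $\Theta$ symmetric Dirichlet of parameter $1/10$. Here (2.1) holds with $W=d\Theta$ whenever $u\ge d$. Take $d=\lceil n^{1/11}\rceil$, $k=\lfloor n/d\rfloor$ and $i=\lceil\log n\rceil$.

The vector $W$ consists of independent gamma variables divided by their average, and it is independent of that average. The gamma quantile function is asymptotic to a multiple of $p^{10}$ as $p\to0$. Hence $\mathbb ES_i(W)\asymp(i/d)^{10}$ and $S_i(W)/\mathbb ES_i(W)\to1$ in probability, while $K_i$ is of order $\log^{10}n$. By Theorem 3.1 and (2.2), $\widehat T_i(X_0)/\rho\to1$ in probability for
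$$n\le\rho\le n^{21/11}/\log^{12}n .$$
This remains true after arbitrary increasing transformations of the components.

### 3.2 Replaying a comparison at a lower level

The estimator $\widehat T_i$ loses accuracy twice: high ranks are noisy, and few events contribute to $K_i$. The next estimator avoids both losses.

Take the componentwise maximum of a few events whose radii have already been estimated, and count the components in which a more severe event falls below it. This count needs no marginal standardization. Then reproduce the same comparison with rescaled pseudo-observations of other events, using only values of order $u$, where ranks are accurate. The radius for which the two counts agree is the estimate. Repeating this step leads from the level $u$ to the new observation.

Let $\ell=\log k$, and let $A$ be a sufficiently large constant depending only on $(\nu_0,\nu,\kappa)$.

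1. If $d>\lceil k^{1+\nu}\rceil$, keep only the first $\lceil k^{1+\nu}\rceil$ components and use that number as $d$ in these steps. Put $i_0=\lceil B^{-\nu}d/2\rceil$ and $\check R_e=\widehat T_{i_0}(X_e)$.

2. Put $s_l=A^{l+1}u$ and $J=\lceil A\ell\rceil$. Let $L$ be the largest integer with $s_L\le n/(A^2\ell)$. For $0\le l\le L$, *band* $l$ consists of the first $J$ sample indices $e(l,1),\dots,e(l,J)$ with $\check R_e\in[s_l,4s_l]$. On bands $0$ and $1$, set $\widehat R_e=\check R_e$.

3. For an observation $e$, a band $l$ and a sample point $f$, called the probe, define
$$D_l(e)=\#\Bigl\{j:X_{ej}<\max_{m\le J}X_{e(l,m)j}\Bigr\},\qquad \widehat M_{lj}=\max_{m\le J}\frac{\widehat R_{e(l,m)}}{\widehat R_{e(0,m)}}\widehat V_{e(0,m)j},$$
$$\mathcal R(e;l,f)=\inf\Bigl\{x>0:\ \#\{j: x\widehat V_{fj}/\widehat R_f<\widehat M_{lj}\}\le D_l(e)\Bigr\}.$$

4. For $l=1,\dots,L-1$ in turn, set $\widehat R_e=\mathcal R(e;l,e(1,1))$ for each $e$ in band $l+1$.

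5. Let $l^*$ be the smallest $l\in\{1,\dots,L\}$ with $D_0(e(l,1))\le D_L(0)$. Return $\hat\rho=\mathcal R(0;L,e(l^*,1))$.

If a step is undefined or gives a zero radius, return $\hat\rho=n$. The estimator depends on $X_0,\dots,X_n$ only through their componentwise ranks.

**Theorem 3.2.** *There are constants $c_*,C_*>0$, depending only on $(\nu_0,\nu,\kappa)$, with the following property. Let Assumption 2.1 hold, let $n\le\rho\le c_*nk/\ell^2$, and suppose that*
$$\varepsilon:=\frac{\ell^{3/2}}{\sqrt k}+\frac{\ell^2}{\sqrt d}+\frac{\ell^{1+\nu/2}}{\sqrt{N(\rho)}}+\ell\,b\ \le\ c_* .$$
*Then $|\log(\hat\rho/\rho)|\le C_*\varepsilon$ with probability at least $1-1/k$.*

For $d\ge k^{1+\nu}$ and $b=0$, the bound is of order $\ell^{3/2}/\sqrt k$ over the whole range of $\rho$.

## 4. Lower bounds and the horizon

Define the minimax failure probability
$$\Pi(t,h)=\inf_{\tilde\rho}\ \sup_{\mathcal P_0}\ \sup_{\rho\in[n,t]}\mathbb P\bigl[|\log(\tilde\rho/\rho)|\ge h\bigr].$$
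The infimum is over all estimators based on $X_0,\dots,X_n$.

**Theorem 4.1.** *There are constants $c,C,k_0>0$, depending only on $(\nu_0,\nu)$, such that for all $d\ge1$, $k\ge k_0$, $n/k\ge B$ and $t\ge2n$:*

*(a) $\Pi(t,1/3)\ge\frac12\exp\{-C\sqrt{nk/t}\}$.*

*(b) For every $y\ge1$, we have $\Pi(t,h)\ge c\,e^{-y}$ at*
$$h=c\min\left\{1,\ \sqrt y\left(\frac{\log(tk/n)}{\sqrt k}+\frac1{\sqrt{N(t)}}\right)\right\}.$$

*Without the term $N(t)^{-1/2}$, part (b) also holds in the submodel in which all margins are exactly Pareto above their $(1-k/n)$-quantiles, with a common unknown index.*

**Theorem 4.2 (The horizon).** *Let $d$, $k$ and $t$ depend on $n$, with $k\to\infty$, $n/k\ge B$ and $t\ge2n$. Then $\Pi(t,h)\to0$ for every $h>0$ if and only if*
$$t=o\bigl(n\min\{k,d^{1/\nu}\}\bigr).$$
*In that case a rank-based estimator is uniformly consistent.*

**Remark 4.1 (Sharpness).** Let $d\ge k^{1+\nu}$ and $b=0$, with $k$ large. Part (b) with $y=\ell/2$ shows that the error $\ell^{3/2}/\sqrt k$ in Theorem 3.2 is optimal at confidence $1-1/k$, even for Pareto margins. By part (a), no estimator achieves error $1/3$ at that confidence once $t$ exceeds a large multiple of $nk/\ell^2$. The optimal error thus rises from order $\ell^{3/2}/\sqrt k$ to order one while $t$ grows by a constant factor.

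The term $\log(tk/n)/\sqrt k$ is the usual cost of extrapolating with an estimated tail index [5, 18]. Here it is attained without any marginal tail model.

**Remark 4.2 (Small weights are necessary).** Suppose that (2.1) holds with $\tau\le W_j\le B$ for all $j$, in any dimension. Put $z_0=\tau t/4$ and assume $z_0\ge u$. Choose an increasing bijection $f$ with $f(z)=z$ for $z\le z_0$ and $f(z)=z/2$ for $z\ge4z_0$.

Compare $X_j=V_j$ and $\rho=t/2$ with $X_j=f(V_j)$ and $\rho=t$. The new observations are identical, and the samples differ with probability at most $4Bn/(\tau t)$. Weights bounded below by $\tau$ therefore allow no consistent estimation beyond the order $n/\tau$.

## 5. Conclusion

Under Assumption 2.1, high dimension can replace marginal tail models in the estimation of return periods. The horizon is $n\min\{k,d^{1/\nu}\}$. The dimension determines whether enough components of the new observation stay within the sample range. The number $k$ determines whether the sample shows how such components behave.

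The sharp results need a radius common to all components, and bounded weights. They concern the severity of the event as a whole, and do not estimate an individual margin beyond its record. We have not optimized the constants or studied the estimators numerically. Open questions include the logarithmic factors in the terms involving $d$, models with several radii, and the corresponding horizon for the classification and anomaly detection problems of [2].

## Appendix A. Two concentration lemmas

**Lemma A.1.** *Let $Y$ be a sum of Bernoulli variables that can be split into $\kappa$ classes, with independence within each class. For $x>0$,*
$$\mathbb P\bigl[|\sqrt Y-\sqrt{\mathbb EY}|\ge\sqrt{\kappa x}\bigr]\le2e^{-x}.$$

*Proof.* Hölder's inequality over the classes, as in [11], gives $\mathbb Ee^{\lambda Y/\kappa}\le\exp\{(e^\lambda-1)\mathbb EY/\kappa\}$ for all real $\lambda$. Thus $Y/\kappa$ obeys the Chernoff bounds of a Poisson variable with mean $m=\mathbb EY/\kappa$. The exponent at $s$ is $s\log(s/m)-s+m\ge(\sqrt s-\sqrt m)^2$. ∎

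**Lemma A.2.** *Let $\Lambda\ge1$. With probability at least $1-2dke^{-\Lambda}$, the following holds for all $x$, $j$ and $s\le n/(64\Lambda)$. If one of $v_j(x)\vee u$ and $\hat v_j(x)\vee u$ is at most $s$, their logarithms differ by at most $16\sqrt{\Lambda s/n}$. The same holds for $S_i(v(x))\vee u$ and $S_i(\hat v(x))\vee u$, for every $i$.*

*Proof.* The count $Y_j(z)=\#\{e:n/V_{ej}<z\}$ over the sample is binomial with mean $z$. By Lemma A.1, with the stated probability, $|\sqrt{Y_j(z)}-\sqrt z|\le\sqrt\Lambda$ for all $j$ and $z=1,\dots,k$. Almost surely, $n/\hat v_j(x)$ is within $2$ of $Y_j(n/v_j(x))$ for all $x$. Monotonicity then gives
$$\bigl|(\hat v_j(x)\vee u)^{-1/2}-(v_j(x)\vee u)^{-1/2}\bigr|\le(\sqrt\Lambda+3)/\sqrt n\le4\sqrt{\Lambda/n}.$$
Sorting is a contraction for the supremum norm, so this bound also holds for the order statistics. Multiply by the square root of the number that is at most $s$, and use $|\log(1+z)|\le2|z|$ for $|z|\le1/2$. ∎

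## Appendix B. Proof of Theorem 3.1

Following the framing method of [2, 7], we enclose a random threshold between two deterministic ones. Put $\eta=16\sqrt{2\Lambda/k}$. The conditions on $(i,x)$ imply $\eta\le1/4$, so we may assume this inequality. On the event of Lemma A.2,
$$K_i^-\le K_i\le K_i^+,\qquad K_i^\pm=\#\{e:1\le e\le n,\ S_i(V_e)>2ue^{\mp\eta}\}. \tag{B.1}$$
The variables $K_i^\pm$ are binomial. Outside a further event of probability at most $4de^{-\Lambda}$,
$$\sqrt{\mathbb EK_i^-}-\sqrt\Lambda\le\sqrt{K_i}\le\sqrt{\mathbb EK_i^+}+\sqrt\Lambda\qquad\text{for all } i. \tag{B.2}$$
The total failure probability is at most $4dke^{-\Lambda}=\delta$.

Let $(i,x)$ satisfy the conditions, and put $\hat s=S_i(\hat v(x))$ and $s=S_i(v(x))$. Both $\eta$ and $|\log(\hat s/s)|$ are at most $16\sqrt{\Lambda\hat s/n}\le1/4$. The numbers $s$ and $2ue^{\pm\eta}$ therefore lie in $[3u/2,n]$. By the definition of $b_i$,
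$$\left|\log\mathbb EK_i^\pm-\log\frac{ks}{2T_i(x)}\right|\le\eta+b_i .$$
By (B.2), $\log K_i$ lies between $\log\mathbb EK_i^--3\sqrt{\Lambda/K_i}$ and $\log\mathbb EK_i^++3\sqrt{\Lambda/K_i}$. Adding the errors proves the theorem. ∎

## Appendix C. Proof of Theorem 3.2

The constants $c,C$ depend only on $(\nu_0,\nu,\kappa)$. We choose $A$ large in terms of them. The constants $c_A,C_A$ may also depend on $A$, and $c_*$ is chosen last. The conditions of the theorem then force $k$ to be large and $1\le L\le\ell$.

Since $\rho/n\le k/\ell^2$, discarding components in step 1 of the estimator increases $\varepsilon$ by at most a constant factor. We may therefore assume $d\le\lceil k^{1+\nu}\rceil$. Write
$$Z_{ej}=R_eW_{ej},\qquad \omega=\sqrt{\ell/k}+b .$$

**Step 1: The good event.** With probability at least $1-1/k$, the following four statements hold.

**(G1)** The conclusions of Lemma A.2, (B.1) and (B.2) hold with $\Lambda=\log(4dk^3)\le C\ell$.

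**(G2)** At most $2k$ sample points have $R_e\ge u$. For each $l\le L$, at least $J$ have $R_e\in[3s_l/2,3s_l]$.

These counts are binomial, with means $k$ and $n/(3s_l)\ge A^2\ell/3$, so Lemma A.1 applies.

**(G3)** Put $\theta=\mathbb ES_{i_0}(W)$. Then $c\le\theta\le B$, and every sample point with $R_e\ge u/B$ satisfies
$$|\log(S_{i_0}(W_e)/\theta)|\le C\sqrt{\ell/d}.$$

To see this, let $q$ solve $G(q)=B^{-\nu}/2$. By (2.3) and Assumption 2.1(ii), $c\le q\le2^{-1/\nu}$. Apply Lemma A.1 to $\#\{j:W_j\le qe^{\pm h}\}$ with $h=C\sqrt{\ell/d}$. It gives $|\log(S_{i_0}(W)/q)|\le h$ outside an event of probability at most $k^{-\nu-4}$. Since $S_{i_0}(W)\le B$, also $|\log(\theta/q)|\le Ch$. The expected number of sample points with $R_e\ge u/B$ is $Bk$, so a union bound gives (G3).

For the last statement, condition on the radii. Take distinct indices $e,a_1,\dots,a_J$ and any indices $c_1,\dots,c_J$ among the observations with radius at least $u$, the new one included. Define
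$$\mathcal N(x)=\#\Bigl\{j: xW_{ej}<\max_mR_{c_m}W_{a_mj}\Bigr\}.$$
Its conditional mean, written $dF(x)$, depends on the indices only through $(R_{c_1},\dots,R_{c_J})$.

**(G4)** For all such choices and all $x>0$,
$$\bigl|\sqrt{\mathcal N(x)}-\sqrt{dF(x)}\bigr|\le C_A\ell,\qquad \#\Bigl\{j:\max_mW_{a_mj}<1/2\Bigr\}\le C_A\ell^2 .$$

By (G2), there are at most $(2k+1)^{2J+1}\le e^{C_A\ell^2}$ choices. For the first bound, apply Lemma A.1 at points where $dF(x)$ equals $1,\dots,d-1$, and interpolate by monotonicity. For the second, apply it to a count with mean at most $d2^{-\nu_0J}\le1$.

From now on we work on the intersection of these events. Since (G4) covers all choices of indices, it covers those made by the estimator.

**Step 2: The bands.** Assumption 2.1(iii) shows that $s\,\mathbb P[S_{i_0}(V)>s]\in[\theta e^{-b},\theta e^{b}]$ for $s\ge3u/2$. By (B.2), $|\log(2K_{i_0}/(k\theta))|\le C\omega$. Combine this with Lemma A.2 and (G3). If either $R_e$ or $\check R_e$ belongs to $[s_l,4s_l]$, then
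$$|\log(\check R_e/R_e)|\le C\bigl(\sqrt{\ell s_l/n}+\sqrt{\ell/d}+b\bigr)\le1/4 . \tag{C.1}$$
Truncation at $u$ plays no role here because $s_l\ge Au$. In particular, $\check R_e\ge s_l$ implies $R_e\ge u/B$, so that (G3) applies.

By (G2) and (C.1), all bands are complete. They are disjoint, and the true radii in band $l$ lie in $[s_l/2,6s_l]$. Let $\Delta_l$ be the largest value of $|\log(\widehat R_e/R_e)|$ in band $l$. Then
$$\Delta_0+\Delta_1\le C_A\bigl(\omega+\sqrt{\ell/d}\bigr). \tag{C.2}$$

**Step 3: The observed counts.** Let $F^{(l)}$ be the function $F$ for the radii of band $l$. It is the average over $j$ of $\mathbb E\,G_j(M_j/x)$, where $M_j=\max_mR_{e(l,m)}W'_{mj}$ and the expectation is over independent copies $W'_m$ of $W$.

For $x\ge6s_l$ we have $M_j/x\le B_j$. Moreover, $M_j\ge s_l/4$ with probability at least $1-2^{-\nu_0}$. Assumption 2.1(ii) thus gives, for $x\ge6s_l$ and $h\ge0$,
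$$e^{-\nu h}\le\frac{F^{(l)}(xe^h)}{F^{(l)}(x)}\le e^{-\nu_0h},\qquad c\,G(s_l/x)\le F^{(l)}(x)\le C\,G(s_l/x). \tag{C.3}$$

By (G4), $\max_mZ_{e(l,m)j}\ge s_l/4\ge2u$ in all but $C_A\ell^2$ components. In these components, the comparison defining $D_l(e)$ lies between the corresponding comparisons of the $Z$'s with factors $e^{\pm2b}$. Consequently, if $R_e\ge12s_l$,
$$\sqrt{dF^{(l)}(R_ee^{2b})}-C_A\ell\le\sqrt{D_l(e)}\le\sqrt{dF^{(l)}(R_ee^{-2b})}+C_A\ell . \tag{C.4}$$

**Step 4: One replay.** Suppose that $R_e\ge12s_l$, that the probe $f$ belongs to a band $l'\ge1$, and that
$$64u\le R_fs_l/R_e\le A^3u . \tag{C.5}$$
We claim that
$$\left|\log\frac{\mathcal R(e;l,f)}{R_e}\right|\le\Delta_l+\Delta_0+\Delta_{l'}+C_A\left(\omega+\frac{\ell}{\sqrt{dG(s_l/R_e)}}\right), \tag{C.6}$$
provided that the right-hand side is at most $1/2$.

Put $\widetilde M_j=\max_mR_{e(l,m)}W_{e(0,m)j}$. By (G4), $\widetilde M_j\in[s_l/4,6Bs_l]$ in all but $C_A\ell^2$ components. Fix such a component.

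In band $0$, the logarithms of $\widehat V\vee u$ and $Z\vee u$ differ by at most $C_A\omega$, by (G1). Replacing $\widehat V$ or $Z$ by $u$ in either maximum produces a term of size at most $24s_l/A<s_l/8$. This truncation therefore changes neither maximum, and
$$|\log(\widehat M_{lj}/\widetilde M_j)|\le\Delta_l+\Delta_0+C_A\omega .$$

Let $x\in[R_e/2,2R_e]$. The replay compares $\widehat V_{fj}$ with $y_j=\widehat R_f\widehat M_{lj}/x$, and (C.5) gives $2u\le y_j\le C_Au$. By (G1),
$$Z_{fj}<e^{-C_A\omega}y_j\ \Longrightarrow\ \widehat V_{fj}<y_j\ \Longrightarrow\ Z_{fj}<e^{C_A\omega}y_j .$$
Let $\widehat{\mathcal N}(x)$ be the count in the definition of $\mathcal R$, and put $\gamma=\Delta_l+\Delta_0+\Delta_{l'}+C_A\omega$. Apply (G4) with the weights of $f$ and of band $0$, and the radii of band $l$. We obtain
$$\sqrt{dF^{(l)}(xe^{\gamma})}-C_A\ell\le\sqrt{\widehat{\mathcal N}(x)}\le\sqrt{dF^{(l)}(xe^{-\gamma})}+C_A\ell . \tag{C.7}$$

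Take $x_\pm=R_e\exp\{\pm(\gamma+2b+h)\}$, where $h$ is a sufficiently large multiple of $\ell/\sqrt{dG(s_l/R_e)}$. These points lie in $[R_e/2,2R_e]$ by the proviso. Equations (C.3), (C.4) and (C.7) give
$$\widehat{\mathcal N}(x_+)\le D_l(e)<\widehat{\mathcal N}(x_-).$$
Since $\widehat{\mathcal N}$ is non-increasing, (C.6) follows.

**Step 5: The recursion.** If $e$ is in band $l+1$ and $f$ is in band $1$, then $R_fs_l/R_e\in[s_0/12,12s_0]$, so (C.5) holds. Also $R_e\ge12s_l$ and $G(s_l/R_e)\ge c_A$. By (C.2) and (C.6),
$$\Delta_{l+1}\le\Delta_l+C_A(\omega+\ell/\sqrt d).$$
The coefficient of $\Delta_l$ is one. Induction therefore gives
$$\max_{l\le L}\Delta_l\le C_A\ell\,(\omega+\ell/\sqrt d)\le C_A\varepsilon, \tag{C.8}$$
and the proviso in (C.6) holds at each stage.

**Step 6: The new observation.** We have $s_L>n/(A^3\ell)$ and $\rho\ge12s_L$. By (2.3),
$$dG(s_L/\rho)\ge c_AN(\rho)\ell^{-\nu}\ge c_A\ell^2/\varepsilon^2 . \tag{C.9}$$
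This dominates the terms $C_A\ell^2$. By (C.3) and (C.4), $D_L(0)$ lies between $c\,dG(s_L/\rho)$ and $C\,dG(s_L/\rho)$. Likewise, for $l\ge1$,
$$c\,dG(s_0/s_l)-C_A\ell^2\le D_0(e(l,1))\le C\,dG(s_0/s_l)+C_A\ell^2 .$$

It follows that the inequality $D_0(e(l,1))\le D_L(0)$ holds when $s_l\ge Cs_0\rho/s_L$ and fails when $s_l<cs_0\rho/s_L$. These two constants do not depend on $A$. The index $l=L$ qualifies because $\rho\le c_*nk/\ell^2$. Thus $l^*$ exists, and the probe $f=e(l^*,1)$ satisfies
$$cAu\le R_fs_L/\rho\le CA^2u .$$
This implies (C.5) for large $A$. The theorem follows from (C.6), (C.8) and (C.9). ∎

## Appendix D. Proof of Theorem 4.1

We use the two-point method. Suppose that two data distributions have overlap $\int\min(dP,dQ)\ge p$, and that the corresponding values of $\log\rho$ differ by at least $2h$. Then every estimator errs by at least $h$ with probability at least $p/2$ under one of them. The overlap is at least $\frac12e^{-\mathrm{KL}(P,Q)}$ [16, Lemma 2.6].

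All hypotheses have the following form. Put $u_0=u/B\ge1$. Let $Y_1,\dots,Y_d$ be independent and identically distributed on $(0,1]$, with a distribution function satisfying the inequalities in Assumption 2.1(ii) on that interval. Let $f$ be an increasing bijection of $(0,\infty)$ that fixes $u_0$. Set
$$X_j=\begin{cases}f(RY_j)&\text{if }RY_j>u_0,\\ u_0U_j&\text{otherwise,}\end{cases}$$
with independent standard uniform variables $U_j$. Since $m=\mathbb EY_j\ge1/B$, equation (2.1) holds with $W_j=Y_j/m$, and the model belongs to $\mathcal P_0$. The *reference model* has $\mathbb P[Y_j\le w]=w^\nu$ and $f$ equal to the identity. Below, $Y_j$ denotes the reference weights.

**Part (a).** Put $\beta=\nu/\nu_0$, $w_0=\sqrt{u_0/t}$ and $c_1=2^{-1/(\beta-1)}$. Define
$$\phi(w)=\begin{cases}w&\text{if }w\ge w_0,\\ \max\{w/2,\ w_0(w/w_0)^\beta\}&\text{if }w<w_0.\end{cases}$$
The logarithmic slope of $\phi$ lies in $[1,\beta]$, so the weights $\phi(Y_j)$ are admissible. Also $\phi(w)=w/2$ for $w\le c_1w_0$. Hence $\psi(z)=t\,\phi(2z/t)$ is the identity for $z\le z_0=c_1\sqrt{tu_0}/2$. For $k\ge k_0$ we have $z_0\ge2u_0$.

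Compare the reference model at $\rho=t/2$ with the model having weights $\phi(Y_j)$, map $f=\psi^{-1}$ and $\rho=t$. The new observations coincide, since $\psi^{-1}(t\phi(Y_j))=tY_j/2$.

The samples coincide whenever all their radii are at most $z_0$. Indeed, a weight $Y_{ej}\ge w_0$ is unchanged, and $f$ fixes $R_eY_{ej}\le z_0$. A weight $Y_{ej}<w_0$ gives a product below $z_0w_0\le u_0$ in both models. The overlap is therefore at least
$$(1-1/z_0)^n\ge e^{-2n/z_0}=\exp\{-C\sqrt{nk/t}\}.$$
Since $\log2>2/3$, this proves (a).

**Part (b), the term in $N(t)$.** Let $0<h\le1/2$ and put
$$\chi(z)=z-h\min\{1,(z-\log n+1)_+\}.$$
Compare the reference model at $\rho=t$ with the model having the same weights, $f=\exp\circ\chi^{-1}\circ\log$ and $\rho=te^{-h}$. The samples coincide if all their radii are at most $n/\exp(1)$. This event has probability bounded away from zero.

For the new observation, the two distribution functions of $\log f(\rho Y_j)$ are
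$$e^{\nu(z-\log t)}\quad\text{and}\quad e^{\nu(\chi(z)+h-\log t)},\qquad z\le\log t .$$
Their likelihood ratio is one for $z>\log n$. It is $1+O(h)$ on the remaining set, whose probability is $(n/t)^\nu$. The divergence over the $d$ components is thus at most $Ch^2N(t)$. Take $h=c\min\{1,\sqrt{y/N(t)}\}$. By independence of the sample and the new observation, the overlap is at least $ce^{-y}$.

**Part (b), the term in $k$.** This is the classical perturbation of the tail index; compare [5]. Let $0<h\le\min\{1/2,1-\nu_0/\nu\}$. Use the weights $Y_j^{1/(1-h)}$ and the map $f(z)=u_0(z/u_0)^{1-h}$. Then
$$f\bigl(RY_j^{1/(1-h)}\bigr)=f(R)\,Y_j .$$
The new observation at $\rho=t$ therefore coincides with that of the reference model at $\rho=t(t/u_0)^{-h}$.

The two samples are the same random function of $f(R_e)\vee u_0$ and of $R_e\vee u_0$, respectively. Both variables exceed $u_0$ with probability $1/u_0$. Their logarithmic excesses are exponential, with means $1-h$ and $1$. The divergence between the samples is thus at most $Cnh^2/u_0\le C'kh^2$.

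Take $h=c\min\{\sqrt{y/k},1/\log(t/u_0)\}$. Both radii then lie in $[t/2,t]$, and their logarithms differ by $h\log(t/u_0)$. The margins in both models are exactly Pareto above $u_0$, which also proves the last assertion. Taking the larger of the two separations gives (b). ∎

## Appendix E. Proof of Theorem 4.2

The condition is equivalent to $t/(nk)\to0$ and $N(t)\to\infty$. If either limit fails along a subsequence, Theorem 4.1 rules out consistency.

Suppose that both limits hold. Keep at most $\lceil k^{1+\nu}\rceil$ components, which preserves $N(t)\to\infty$. Choose integers $a\to\infty$ so slowly that
$$at/(nk)\to0,\qquad N(t)/a^\nu\to\infty .$$
Let $I-1$ be the number of components in which $X_0$ lies below the $a$-th largest sample value. Define the rank-based estimator
$$\tilde\rho=\frac{nk}{2aK_I},$$
with $\tilde\rho=n$ if this is undefined. It suffices to prove $\tilde\rho/\rho\to1$ in probability along an arbitrary sequence of models in $\mathcal P_0$ and radii $\rho\in[n,t]$. Put $w=n/(a\rho)$. Then $w\to0$, $kw\to\infty$ and, by (2.3), $dG(w)\to\infty$.

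**Step 1: The index $I$.** Let $q_j$ be the $a$-th largest of $V_{1j},\dots,V_{nj}$. Since $a=o(k)$ and $\log d=O(\log k)$, Lemma A.1 shows that all $q_j$ exceed $u$ with probability tending to one. On that event,
$$I-1=\#\{j:\rho W_{0j}<q_j\}.$$
Given the sample, the right-hand side has mean $\sum_jG_j(q_j/\rho)$.

Put $\lambda_j=\max\{aq_j/n,\,n/(aq_j)\}$. Assumption 2.1(ii) gives
$$|G_j(q_j/\rho)/G_j(w)-1|\le\lambda_j^\nu-1 .$$
The variable $1/q_j$ has the $\mathrm{Beta}(a,n+1-a)$ distribution. Hence $\lambda_j\to1$ in probability with bounded moments of order $2\nu$, and $\mathbb E\lambda_j^\nu\to1$ uniformly in $j$. The conditional mean divided by $dG(w)$ therefore tends to one in $L^1$. By Lemma A.1, $I/(dG(w))\to1$ in probability.

**Step 2: The count $K_I$.** Fix $\zeta\in(0,1)$ and put $i_\pm=\lceil(1\pm\zeta)dG(w)\rceil$. Since $K_i$ is non-decreasing in $i$, we have $K_{i_-}\le K_I\le K_{i_+}$ with probability tending to one.

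The event $\{S_i(W)>\lambda w\}$ says that fewer than $i$ weights are at most $\lambda w$. The expected number of such weights is $dG(\lambda w)$. For $\lambda\le1$ we have $G(\lambda w)\le\lambda^{\nu_0}G(w)$. For $1\le\lambda\le B/w$ we have
$$G(\lambda w)\ge(\lambda\wedge w^{-1})^{\nu_0}G(w)\ge(\lambda/B)^{\nu_0}G(w).$$

By Lemma A.1, $\mathbb P[S_{i_-}(W)>\lambda w]\to1$ for $\lambda<(1-\zeta)^{1/\nu_0}$, and $\mathbb P[S_{i_+}(W)>\lambda w]\to0$ for $\lambda>(1+\zeta)^{1/\nu_0}$. For large $\lambda$, the latter probability is at most $2\exp(-c\lambda^{\nu_0})$. Integrating over $\lambda$ gives
$$\liminf\frac{\mathbb ES_{i_-}(W)}{w}\ge(1-\zeta)^{1/\nu_0},\qquad \limsup\frac{\mathbb ES_{i_+}(W)}{w}\le(1+\zeta)^{1/\nu_0}.$$

Now use (B.1) with $\delta=1/k$, so that $\eta\to0$. With probability tending to one, $K_I$ lies between the binomial variables $K_{i_-}^-$ and $K_{i_+}^+$. Their means are $(k/2)e^{-\eta}\,\mathbb ES_{i_-}(W)$ and $(k/2)e^{\eta}\,\mathbb ES_{i_+}(W)$, and both tend to infinity. As $\zeta$ is arbitrary, $2K_I/(kw)\to1$ in probability. This ratio equals $\rho/\tilde\rho$, which completes the proof. ∎

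## References

[1] Bücher, A., Choi, Y., Effertz, K. and Volgushev, S. (2026). Empirical tail dependence functions in high dimensions: uniform linearizations and inference. arXiv:2604.00585.

[2] Clémençon, S., Jalalzai, H., Lhaut, S., Sabourin, A. and Segers, J. (2023). Concentration bounds for the empirical angular measure with statistical learning applications. *Bernoulli* **29**. arXiv:2104.03966.

[3] de Haan, L. and Sinha, A. K. (1999). Estimating the probability of a rare event. *Ann. Statist.* **27** 732–759.

[4] de Valk, C. (2016). Approximation and estimation of very small probabilities of multivariate extreme events. *Extremes* **19** 687–717.

[5] Drees, H. (2001). Minimax risk bounds in extreme value theory. *Ann. Statist.* **29** 266–294.

[6] Drees, H. and de Haan, L. (2015). Estimating failure probabilities. *Bernoulli* **21** 957–1001.

[7] Einmahl, J. H. J., de Haan, L. and Piterbarg, V. I. (2001). Nonparametric estimation of the spectral measure of an extreme value distribution. *Ann. Statist.* **29** 1401–1423.

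[8] Engelke, S., Gnecco, N. and Sabourin, A. (2026). Extrapolation in statistical learning with extreme value theory. arXiv:2605.01909.

[9] Engelke, S., Opitz, T. and Wadsworth, J. (2019). Extremal dependence of random scale constructions. *Extremes* **22** 623–666.

[10] Goix, N., Sabourin, A. and Clémençon, S. (2015). Learning the dependence structure of rare events: a non-asymptotic study. *Proceedings of the 28th Conference on Learning Theory.*

[11] Janson, S. (2004). Large deviations for sums of partly dependent random variables. *Random Structures Algorithms* **24** 234–248.

[12] Krupskii, P. and Joe, H. (2019). Nonparametric estimation of multivariate tail probabilities and tail dependence coefficients. *J. Multivariate Anal.* **172** 147–161.

[13] Krupskii, P. and Joe, H. (2022). Approximate likelihood with proxy variables for parameter estimation in high-dimensional factor copula models. *Statist. Papers* **63** 543–569.

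[14] Ledford, A. W. and Tawn, J. A. (1997). Modelling dependence within joint tail regions. *J. R. Stat. Soc. Ser. B* **59** 475–499.

[15] Thurstone, L. L. (1927). A law of comparative judgment. *Psychol. Rev.* **34** 273–286.

[16] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer.

[17] Vasicek, O. (2002). The distribution of loan portfolio value. *Risk* **15**(12) 160–162.

[18] Weissman, I. (1978). Estimation of parameters and large quantiles based on the $k$ largest observations. *J. Amer. Statist. Assoc.* **73** 812–815.
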